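\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\noindent
A SHORT PROOF OF CONVERGENCE OF SAMPLE APPROXIMATIONS\\
OF MULTIOBJECTIVE STOCHASTIC OPTIMIZATION PROBLEMS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The article gives short direct proofs of B.V.~Norkin's two theorems on sample approximation of multiobjective problems: convergence of the general approximation scheme, and convergence of multi-criteria random search with probability one. Efficiency within a vector tolerance is expressed by the sign of a scalar gap function, and both theorems follow from pointwise convergence of such functions. For random search this convergence holds because a continuous function has the same supremum on a dense subset, so neither graphical convergence nor compactness is needed. Examples show that two hypotheses used tacitly in the original proofs cannot be omitted.
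\end{abstract}

\section{Introduction}

A system with random outputs is usually judged by several indicators at once, such as the expected dividends and the ruin probability of an insurer. The indicators form a vector function $F$ of the input $x\in X$. In computations $F$ is replaced by an estimate $F^i$ and $X$ by a sample $X_i$, and one keeps the sampled points that are nondominated within a given tolerance. One then needs to know that these points approach the solutions of the original problem.

Norkin \cite{Norkin_2026} establishes this in two theorems. The first concerns general approximations. It is proved by two arguments by contradiction, each of which follows a sequence of candidate points together with a sequence of their competitors. The second concerns random search. It is derived from the first by way of set convergence, continuous convergence and graphical convergence.

In this paper both theorems are read off from one scalar function $v(z)$, the largest margin by which a feasible output exceeds a vector $z$. The main point to check is that its approximations converge for each fixed $z$. For random search this is immediate. The general theorem, graphical convergence and the compactness argument all drop out of the proof, and the result extends to any closed set $X$. For the general theorem the gain is more modest, since the original proof is already elementary. We use the same two tools, recovery sequences and a cluster point, but the proof is shorter, is direct, and follows one sequence at a time.

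Each theorem of \cite{Norkin_2026} omits a hypothesis that its proof uses, and is false without it. The first needs a common bound on the sets $X_i$. The second needs a condition on the dependence between samples. We state both hypotheses explicitly, and for the first theorem we also find the weakest hypothesis that can replace boundedness.

\section{Literature review}

The approximation scheme of \cite{Norkin_2026} was described earlier in \cite{Norkin_2014}. It rests on the notion of $\eps$-efficiency due to Kutateladze \cite{Kutateladze}. Sample approximations of multiobjective problems are also studied in \cite{Fliege_Xu}, \cite{Vogel}. Convergence of approximate minimizers under a vector form of epi-convergence is treated in \cite{Oppezzi_Rossi}, and convergence of stochastic search with finite archives in \cite{Schutze}. For the two theorems considered here we know of no earlier proofs other than Norkin's, and we compare with those in \cite{Norkin_2026}.

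Our tools are classical. The function $v$ is the optimal value of the reference point scalarization of Wierzbicki \cite{Wierzbicki} and of Pascoletti and Serafini \cite{Pascoletti_Serafini}; see also \cite{Gerth_Weidner}. The composition $v(F(x))$ is a known merit function for weak Pareto optimality \cite[Theorem 3.1]{Tanabe}. Closest to our use of it is the work of Guo and Jiao \cite[Proposition 3.3]{Guo_Jiao}, who compare its level sets with the weakly $\eps$-efficient sets of a fixed problem and then approximate it by polynomials. The first step in the proof of Theorem~\ref{thm1} is the standard argument for convergence of optimal values under epi-convergence \cite[Sec.~7E]{Rockafellar_Wets}. The density argument in the proof of Theorem~\ref{thm2} is essentially that of \cite[Lemma 2]{Norkin_2026}. Everything we need is proved below.

\section{Multiobjective optimization and the gap function}

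Inequalities and upper limits of vectors are taken component-wise. For $z\in\R^m$ we write $\min z$ and $\max z$ for its smallest and largest components, and $\|z\|$ for its maximum norm. We put $\one=(1,\dots,1)$. Consider the problem
\begin{equation}\label{problem}
F(x)\rightarrow\max_{x\in X},\qquad \emptyset\ne X\subseteq\R^n,\quad F:X\to\R^m .
\end{equation}
In stochastic optimization $F(x)$ is typically the expectation of a random output.

\begin{defn}\label{def1}
($\eps$-dominance and $\eps$-efficiency). Let $\eps\in\R^m$ have components of any sign. A point $y\in X$ $\eps$-dominates $x\in X$ if $F(y)>F(x)+\eps$. The points of $X$ that are not $\eps$-dominated are called $\eps$-efficient and form the set $X^*(\eps)$.
\end{defn}

For sets $Z_i\subseteq\R^n$, the set $\liminf_i Z_i$ consists of the limits of sequences $z_i\in Z_i$ defined for all large $i$, and $\limsup_i Z_i$ consists of such limits along subsequences. If the two sets coincide, they are denoted by $\lim_i Z_i$.

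The {\it gap function} of problem (\ref{problem}) is
\[
v(z)=\sup_{y\in X}\,\min\bigl(F(y)-z\bigr),\qquad z\in\R^m,
\]
with infinite values allowed.

\begin{lem}\label{lem1}
(Properties of the gap function). For all $x\in X$ and $\eps,z,w\in\R^m$,
\begin{gather}
x\in X^*(\eps)\iff v\bigl(F(x)+\eps\bigr)\le0,\label{sign}\\
v(z)\le v(w)+\max(w-z).\label{shift}
\end{gather}
\end{lem}

{\it Proof.}
A point $y$ $\eps$-dominates $x$ exactly when $\min(F(y)-F(x)-\eps)>0$, which gives (\ref{sign}). For (\ref{shift}), take the supremum over $y$ in $\min(F(y)-z)\le\min(F(y)-w)+\max(w-z)$. \hfill$\square$

\section{Convergence of the general approximation scheme}

Let (\ref{problem}) be approximated by the problems
\[
F^i(x)\rightarrow\max_{x\in X_i},\qquad X_i\subseteq\R^n,\quad i=1,2,\dots,
\]
with $\eps$-efficient sets $X_i^*(\eps)$ and gap functions $v_i$. Lemma~\ref{lem1} applies to each of them.

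\begin{defn}\label{def2}
(Graphical convergence from below \cite{Norkin_2026}). The functions $F^i$ converge to $F$ graphically from below if

a) $\lim_i X_i=X$;

b) $\limsup_i F^i(x_i)\le F(x)$ whenever $X_i\ni x_i\to x$;

c) each $x\in X$ has a recovery sequence, that is, points $X_i\ni x_i\to x$ with $F^i(x_i)\to F(x)$.
\end{defn}

Condition b) then also holds along subsequences, since the missing terms can be taken from a recovery sequence. For tolerances $\eps_i\to\eps$ and $\eps'<\eps$, Theorem 1 of \cite{Norkin_2026} asserts that
\begin{equation}\label{chain}
X^*(\eps')\subseteq\liminf_i X_i^*(\eps_i)\subseteq\limsup_i X_i^*(\eps_i)\subseteq X^*(\eps).
\end{equation}

{\bf Examples} that show how this assertion has to be read.

{\bf E1.} The statement in \cite{Norkin_2026} assumes only that $X$ is compact, but its proof extracts a convergent subsequence from points of the sets $X_i$. Compactness of $X$ is not enough. Take $X=\{0\}$, $X_i=\{0,i\}$, $F(x)=F^i(x)=x$, $\eps_i=1$ and $\eps'=0$. Conditions a)--c) hold and $X^*(0)=\{0\}$. However, $X_i^*(1)=\{i\}$ for $i\ge2$, so the first inclusion in (\ref{chain}) fails.

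{\bf E2.} The definition of efficiency in \cite{Norkin_2026} also requires $F(y)\ne F(x)$ of a dominating point. The proof given there disregards this clause, as we do. The clause is automatic unless all components of the tolerance are negative. Hence it has no effect on the theorems if $\eps$ has a positive component: increase $\eps'<\eps$ until it has one too, which only enlarges $X^*(\eps')$. If $\eps\le0$, the clause would make (\ref{chain}) false. Indeed, take $X=X_i=\{0,1\}$, $F=0$, $F^i(x)=(x/i)\one$ and $\eps_i=\eps$. The point $0$ would belong to $X^*(\eps')$ but to no $X_i^*(\eps)$.

\begin{thm}\label{thm1}
(Convergence of approximate solutions). Let $F^i$ converge to $F$ graphically from below, and let $\eps_i\to\eps$. Then the last inclusion in (\ref{chain}) holds. If the sets $X_i$ lie in a common bounded set for all large $i$, then the whole of (\ref{chain}) holds for every $\eps'<\eps$.
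\end{thm}

{\it Proof.}
First we show that
\begin{equation}\label{conv}
v_i(z)\to v(z)\quad\mbox{for each } z\in\R^m.
\end{equation}
Taking a recovery sequence for each $y\in X$ gives $\liminf_i v_i(z)\ge v(z)$, with no use of boundedness. If $v_i(z)>t$ for infinitely many $i$, choose for those $i$ points $y_i\in X_i$ with $F^i(y_i)>z+t\one$. By boundedness and a) they have a cluster point $y\in X$. By b), $F(y)\ge z+t\one$, so $v(z)\ge t$. This proves (\ref{conv}).

Now for $X_i\ni x_i\to x$ put $z_i=F^i(x_i)+\eps_i$ and $z=F(x)+\eps$. If $x_i\in X_i^*(\eps_i)$ along a subsequence, then along it Lemma~\ref{lem1} and b) give
\begin{equation}\label{upper}
v(z)\le\limsup_i v_i(z)\le\limsup_i\,\max(z_i-z)\le0,
\end{equation}
so $x\in X^*(\eps)$. If $x\in X^*(\eps')$ and $x_i$ is a recovery sequence, then $z_i\to z$, and Lemma~\ref{lem1} and (\ref{conv}) give
\[
v_i(z_i)\le v_i(z)+\max(z-z_i)\longrightarrow v(z)\le\max(\eps'-\eps)<0,
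\]
so $x_i\in X_i^*(\eps_i)$ for all large $i$. The middle inclusion holds by definition. \hfill$\square$

\medskip
Boundedness entered the proof only through (\ref{conv}), and nothing weaker than (\ref{conv}) can replace it: {\it under Definition~\ref{def2}, the inclusions (\ref{chain}) hold for all choices of tolerances if and only if (\ref{conv}) holds.} Sufficiency has just been shown. For necessity, fix $z$ with $v(z)<\infty$, a number $t>v(z)$ and a point $x\in X$. Define $\eps'<\eps$ by
\[
F(x)+\eps'=z+v(z)\one,\qquad F(x)+\eps=z+t\one .
\]
By (\ref{sign}), $x\in X^*(\eps')$, so by (\ref{chain}) it is a limit of points of $X_i^*(\eps)$. Then (\ref{upper}), with $z+t\one$ in place of $z$, yields $\limsup_i v_i(z)\le t$. Since $t>v(z)$ was arbitrary and $\liminf_i v_i(z)\ge v(z)$ always holds, (\ref{conv}) follows. Thus the argument covers every approximation scheme for which the assertion of \cite{Norkin_2026} is true.

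\section{Convergence of multi-criteria random search (MRS)}

At iteration $i$ the MRS algorithm of \cite{Norkin_2026} draws a random generation $\tilde X_i\subseteq X$. It then builds estimates $F^i$ on the accumulated sample $X_i=\bigcup_{k\le i}\tilde X_k$ and returns $X_i^*(\eps_i)$. Let the number $p_i(x,\delta)\ge0$ be a lower bound for the probability, {\it given the earlier generations}, that $\tilde X_i$ meets the ball of radius $\delta$ about $x$. For independent generations one can take the unconditional probability.

{\bf E3.} The conditioning is not mentioned in \cite{Norkin_2026}, but some such assumption is needed for the appeal made there to the Borel--Cantelli lemma. Let $X=[0,1]$, $F(x)=F^i(x)=x$ and $\eps_i=1/2$, and let every generation consist of the same uniformly distributed point $\xi$. The unconditional probabilities of meeting any given ball centered in $X$ have infinite sum. Yet $X_i^*(1/2)=\{\xi\}$ lies outside $X^*(1/2)=[1/2,1]$ with probability $1/2$.

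The proof of the next theorem is independent of Section 4.

\begin{thm}\label{thm2}
(Convergence of random search with probability one). Let $F$ be continuous on a closed set $X\subseteq\R^n$, and let $\eps_i\to\eps$. Suppose that $\sum_i p_i(x,\delta)=\infty$ for all $x\in X$ and $\delta>0$, and that $\Delta_i=\sup_{x\in X_i}\|F^i(x)-F(x)\|\to0$ with probability one. Then with probability one

a) $\limsup_i X_i^*(\eps_i)\subseteq X^*(\eps)$;

b) $X^*(\eps')\subseteq\liminf_i X_i^*(\eps_i)$ for all $\eps'<\eps$.
\end{thm}

{\it Proof.}
The ball of radius $\delta$ about $x\in X$ is missed by all generations with probability at most $\prod_i(1-p_i(x,\delta))=0$. Letting $\delta$ be rational and $x$ run through a countable dense subset of $X$, we see that $\bigcup_i X_i$ is dense in $X$ with probability one. Fix an outcome for which this holds and $\Delta_i\to0$.

Let $X_i\ni x_i\to x$, possibly along a subsequence. Then $x\in X$, and $z_i=F^i(x_i)+\eps_i$ tends to $z=F(x)+\eps$. The value $v_i(z_i)$ differs by at most $\Delta_i+\|z_i-z\|$ from
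\[
\sup_{y\in X_i}\,\min\bigl(F(y)-z\bigr).
\]
These are suprema of one continuous function over increasing sets with dense union, so they increase to $v(z)$. Hence $v_i(z_i)\to v(z)$.

Both assertions now follow from (\ref{sign}). If $x_i\in X_i^*(\eps_i)$, the terms $v_i(z_i)$ are nonpositive, hence so is their limit, which gives a). If $x\in X^*(\eps')$, choose any $X_i\ni x_i\to x$, as density permits. By (\ref{shift}) the limit is at most $\max(\eps'-\eps)<0$, so the terms are eventually negative, which gives b). \hfill$\square$

\medskip
For compact $X$ this is Theorem 2 of \cite{Norkin_2026}.

\section{Conclusions}

Convergence of $\eps$-efficient sets under sample approximation reduces to pointwise convergence of scalar gap functions. For the general scheme this condition is necessary as well as sufficient, and it holds when the feasible sets have a common bound. For random search it follows from density of the sample and uniform accuracy of the estimates, with no compactness assumption and no appeal to the general scheme.

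\end{document}
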